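# Hazard-Free Circuits with Polylogarithmic Overhead for Few Unstable Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean circuit has a *hazard* when unstable input bits make its output unstable, even though the stable bits already determine the result. Removing all hazards can require an exponential blow-up, so it is natural to ask for protection against at most $k$ unstable bits out of $n$. The best general construction known to us multiplies the size of the circuit by $(n/k)^{\Theta(k)}$, which is polynomial only for constant $k$. We prove that the exponent of $n$ need not depend on $k$. Every function with a circuit of size $s$ has a $k$-bit hazard-free circuit of size $2^{O(k)}(\log n)^{k+2}(s+n)$. The overhead is thus polylogarithmic for constant $k$ and polynomial for $k=O(\log n/\log\log n)$. For $k\ge\log n\log\log n$, a variant achieves overhead $2^{O(k)}$, which cannot be improved to $2^{o(k)}$ under the non-uniform Exponential Time Hypothesis. The construction resembles the *large-spread* principle from the verification of decision tree ensembles: we keep unstable bits apart, so that their repairs have disjoint supports and can be composed.

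## 1 Introduction

Digital circuits do not always receive digital inputs. A signal may be switching, or it may come from a metastable register, a situation that no synchronizer can exclude [15]. The standard model represents such signals by a third value $\mathsf u$ and propagates it gate by gate. A circuit is *hazard-free* if its output is stable whenever all the ways of resolving the unstable inputs give the same result. Huffman showed in 1957 that every Boolean function has such a circuit [9].

These circuits can be very large. Ikenmeyer, Komarath, Lenzen, Lysikov, Mokhov and Sreenivasaiah [10] proved that some functions with polynomial-size circuits need exponential-size hazard-free circuits. They also studied the weaker requirement of *$k$-bit* hazard-freeness, where at most $k$ of the $n$ inputs are unstable, and met it with roughly $(ne/k)^{2k}$ copies of the original circuit. Smaller circuits are known for special tasks, such as sorting and finite-state transduction [3, 4].

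For general functions, the following question has to our knowledge remained open. Must the degree of the polynomial grow with $k$, or does size $g(k)\cdot\mathrm{poly}(s,n)$ suffice for some function $g$?

We settle it using a construction with an analogue in adversarial machine learning. Calzavara, Cazzaro, Pibiri and Prezza [6] observed that the trees of an ensemble cannot be verified separately, because attacks on different trees may make incompatible demands on one feature. Their *large-spread* condition forces the attacks to have disjoint supports, so that they can be added together, and their training algorithm enforces it by repeatedly fixing overlaps. Hazards have the same cause, and we show that they can be removed in a similar way.

#### Contributions

1. We define *large-spread configurations*, in which unstable bits can be repaired independently. Each such configuration is handled by a single rewired copy of the given circuit (Section 3).

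2. We reduce the general case to large-spread configurations by fixing overlaps one at a time. This gives $k$-bit hazard-free circuits of size $2^{O(k)}(\log n)^{k+2}(s+n)$ and answers the question above. Fixing overlaps in batches gives size $2^{O(k)}n^{O(\log\log n)}s$ (Section 4).

3. We compare these bounds with the known obstructions. Under the non-uniform Exponential Time Hypothesis, they determine the largest $k$ that allows polynomial overhead, up to a factor $O(\log\log n)$ (Section 5).

## 2 Background

Table 1 collects our notation. Throughout, $n\ge2$, $s\ge1$ and $1\le k\le n$. Logarithms are binary, and constants hidden by $O(\cdot)$ are absolute unless we say otherwise.

| Symbol | Meaning |
|---|---|
| $f$ | Boolean function of the inputs $z_0,\dots,z_{n-1}$ |
| $s,\ d$ | Size and depth of a given circuit for $f$ |
| $k$ | Maximum number of unstable inputs |
| $\mathcal A,\ \mathcal B$ | Ternary inputs on which the output must be 1, respectively 0 |
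| $P,\ Q$ | Partitions of the input positions into blocks |
| $\sigma,\ \tau$ | Signatures (Section 3.2) |
| $L$ | $\lceil\log n\rceil$ |
| $\mathrm{bit}_j(i)$ | The $j$-th binary digit of position $i$, for $1\le j\le L$ |

*Table 1: Summary of notation.*

### 2.1 Circuits on Unstable Inputs

Circuits consist of constants, NOT gates, and AND and OR gates of fan-in two. We evaluate them on $\{0,\mathsf u,1\}^n$ in Kleene's logic. Under the order $0<\mathsf u<1$, AND is the minimum and OR is the maximum, while NOT exchanges 0 and 1 and fixes $\mathsf u$. The values 0 and 1 are *stable*. A *resolution* of a ternary input replaces each $\mathsf u$ by a stable value. The next fact follows by induction over the gates.

**Fact 1.** *A gate that is stable on $\alpha$ takes the same value on every resolution of $\alpha$.*

Write $\ell_{i,1}=z_i$ and $\ell_{i,0}=\neg z_i$. By De Morgan's laws, the given circuit can be rewritten as a circuit $M$ over these $2n$ literals, with no NOT gates, size $O(s)$ and depth at most $d$. We only assume that $M$ computes $f$ on stable inputs.

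### 2.2 Hazards

Let $\mathcal A$ be the set of ternary inputs that have at most $k$ unstable positions and on all of whose resolutions $f$ equals 1. Define $\mathcal B$ in the same way for the value 0.

**Definition 1 (Hazard-Freeness).** A circuit is *$k$-bit hazard-free* for $f$ iff it outputs 1 on $\mathcal A$ and 0 on $\mathcal B$.

Such a circuit computes $f$, because $\mathcal A\cup\mathcal B$ contains every stable input.

### 2.3 Separation

A gate *separates* a pair $(A,B)$ of sets of ternary inputs iff it equals 1 on $A$ and 0 on $B$. Our goal is to separate $(\mathcal A,\mathcal B)$. As in Karchmer–Wigderson games [11, 14, 17], we do so by combining separators of smaller pairs.

**Fact 2.** *If $A\subseteq\bigcup_x A_x$, $B\subseteq\bigcup_y B_y$ and each $g_{x,y}$ separates $(A_x,B_y)$, then $\bigvee_x\bigwedge_y g_{x,y}$ separates $(A,B)$.*

Indeed, an input in $A_x$ sets the $x$-th conjunction to 1, and an input in $B_y$ sets every conjunction to 0.

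## 3 Efficient Hazard Removal

### 3.1 Key Intuitions

Consider the multiplexer $(z_0\wedge z_1)\vee(\neg z_0\wedge z_2)$ on the input $(\mathsf u,1,1)$. Both resolutions give 1, but the circuit returns $\mathsf u$. An attacker controlling $z_0$ can falsify either conjunction, and the OR gate cannot tell that the two attacks are incompatible. This is the obstacle identified in [6] for majority votes of trees.

We cannot prevent an arbitrary circuit from reading an input many times, so we spread the unstable positions instead. Suppose that we must separate $(A,B)$, and that some block $X$ of positions has two properties:

- every input in $A$ has exactly one unstable bit in $X$;
- every input in $B$ is stable on $X$, with the same parity $\pi$.

Each bit of $X$ can now be read in two ways: directly, or by inferring it from $\pi$ and the other bits of $X$. Replace each literal by the OR of its two readings.

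On $B$ the readings agree, so nothing changes. On $A$ the direct reading supplies the stable bits, and the inferred reading supplies a value for the unstable one. Some other literals may rise above their Boolean values, but this is harmless, because $M$ is monotone and must output 1 on $A$.

This repair only involves $X$. Repairs of different blocks therefore have disjoint supports, and one copy of $M$ can receive all of them.

### 3.2 Large-Spread Configurations

A partition $P$ of the positions *spreads* an input $\alpha$ iff each block contains at most one unstable position of $\alpha$. We allow empty blocks. The *signature* of $\alpha$ assigns $\mathsf u$ to each block containing an unstable position, and assigns to every other block the parity of its bits.

**Definition 2 (Large-Spread Configuration).** A *configuration* is a triple $c=(P,\sigma,\tau)$, where $\sigma,\tau\in\{0,\mathsf u,1\}^P$. It determines the sets
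$$A_c=\{\alpha\in\mathcal A: P\text{ spreads }\alpha\text{, and }\alpha\text{ has signature }\sigma\},$$
$$B_c=\{\beta\in\mathcal B: P\text{ spreads }\beta\text{, and }\beta\text{ has signature }\tau\}.$$
A block $X$ is an *overlap* iff $\sigma(X)=\tau(X)=\mathsf u$. The configuration is *large-spread* iff it has no overlaps.

A configuration does not record where an unstable bit lies inside its block. This is why few configurations will suffice.

### 3.3 Composing Repairs

Fix $c=(P,\sigma,\tau)$ and sets $A\subseteq A_c$, $B\subseteq B_c$. For a position $i$ in a block $X$, let $r_i$ be a gate that computes the parity of $X\setminus\{i\}$ and reads no other input. We write $[r_i=1]$ for $r_i$ and $[r_i=0]$ for $\neg r_i$. We replace each literal $\ell_{i,v}$ of $M$ by the *proxy*

$$
p_{i,v}=\begin{cases}
\ell_{i,v} & \text{if }\sigma(X),\tau(X)\in\{0,1\},\\
\ell_{i,v}\vee[r_i=\pi\oplus v] & \text{if }\sigma(X)=\mathsf u,\ \tau(X)=\pi\in\{0,1\},\\
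\ell_{i,v}\wedge[r_i=\pi\oplus v] & \text{if }\sigma(X)=\pi\in\{0,1\},\ \tau(X)=\mathsf u,\\
\neg z_i\vee D_i & \text{if }X\text{ is an overlap and }v=0,\\
z_i\wedge E_i & \text{if }X\text{ is an overlap and }v=1.
\end{cases}\tag{1}
$$

The last two cases use *guards* for $(A,B)$. These are any gates $D_i,E_i$ such that:

- $D_i$ separates $(\{\alpha\in A:\alpha_i=\mathsf u\},\ \{\beta\in B:\beta_i\ne\mathsf u\})$;
- $E_i$ separates $(\{\alpha\in A:\alpha_i\ne\mathsf u\},\ \{\beta\in B:\beta_i=\mathsf u\})$.

The resulting circuit $M(p)$ separates $(A,B)$, and it has $O(s+n)$ gates apart from the guards (Lemma 1 in Appendix A). A large-spread configuration needs no guards, so it is handled at linear cost.

## 4 Enforcing the Large-Spread Condition

### 4.1 Design Space

We see three ways to reach the general case.

1. *Resolving the input first.* One could look for circuits $R_1,\dots,R_m$, each with $n$ outputs, such that on every input $\alpha$ with $k$ unstable bits some $R_j$ outputs a resolution of $\alpha$. This requires $m\ge\binom nk2^{-k}$. To see why, let $z$ be the resolution that disagrees with $R_j(\alpha)$ at all $k$ unstable positions. Fact 1 gives $R_j(z)=R_j(\alpha)$, so $j$ and $z$ determine $\alpha$. Hence $m2^n\ge\binom nk2^{n-k}$.

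2. *Hashing alone.* A small family of partitions suffices to spread every input. However, if an input of $\mathcal A$ and an input of $\mathcal B$ are unstable at the same position, they overlap in every partition.

3. *Fixing overlaps on demand.* Guards only have to distinguish inputs whose unstable positions in the overlap are *different*. Such positions differ in one of their $L$ binary digits, and cutting the block along that digit removes the overlap.

We use hashing as a first step and then follow the third approach.

### 4.2 Proposed Construction

#### 4.2.1 Initial Partitions

Every partition $P$ with $m$ blocks has a family $\mathcal R(P)$ of $2^{O(m+k)}\log n$ refinements, each with at most $m+k-1$ blocks, such that every input with at most $k$ unstable bits is spread by one of them (Lemma 3). Starting from the one-block partition $P_0$, we refine once for $\mathcal A$ and once more for $\mathcal B$.

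#### 4.2.2 Fixing an Overlap

Let $X$ be an overlap of $c$. Choose a digit $j$ and values $e,\pi,\pi'\in\{0,1\}$. The configuration $c[X,j,e,\pi,\pi']$ replaces $X$ by the two blocks
$$X'=\{i\in X:\mathrm{bit}_j(i)=e\},\qquad X''=X\setminus X',$$
with signatures
$$\sigma(X')=\mathsf u,\quad \tau(X')=\pi',\qquad \sigma(X'')=\pi,\quad \tau(X'')=\mathsf u.$$
All other blocks keep their signatures, so there is exactly one overlap fewer.

#### 4.2.3 Final Algorithm

Algorithm 1 assembles the circuit. Calls to Build are memoized: each configuration is built once, and its output gate is shared.

> **Algorithm 1: Construction of a $k$-bit hazard-free circuit.**
>
> **Build**$(c)$:
>
> 1. For every overlap $X$ of $c$, digit $j$ and $e\in\{0,1\}$, let
> $$G_{X,j,e}=\bigvee_{\pi\in\{0,1\}}\ \bigwedge_{\pi'\in\{0,1\}}\mathrm{Build}(c[X,j,e,\pi,\pi']).$$
> 2. For every overlap $X$ and every $i\in X$, let
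> $$D_i=\bigwedge_{j=1}^L G_{X,j,\mathrm{bit}_j(i)},\qquad E_i=\bigvee_{j=1}^L G_{X,j,1-\mathrm{bit}_j(i)}.$$
> 3. Return $M(p)$, with the proxies of Eq. (1).
>
> **Compile**: return
> $$H=\bigvee_{P\in\mathcal R(P_0)}\ \bigwedge_{Q\in\mathcal R(P)}\ \bigvee_\sigma\ \bigwedge_\tau\ \mathrm{Build}(Q,\sigma,\tau),$$
> where $\sigma$ and $\tau$ range over the signatures on $Q$ with at most $k$ entries equal to $\mathsf u$.

Our main result is proved in Appendix A.

**Theorem 1.** *If $f:\{0,1\}^n\to\{0,1\}$ has a circuit of size $s$ and depth $d$, then it has a $k$-bit hazard-free circuit of size*
$$2^{O(k)}(\log n)^{k+2}(s+n)$$
*and depth $O(k(d+\log n))$. For $k=1$, size $O((s+n)\log n)$ suffices.*

For every fixed $\varepsilon>0$ we have $(\log n)^{k+2}\le O(k/\varepsilon)^{k+2}\,n^\varepsilon$. The size is therefore at most $g(k)\,n^{\varepsilon}(s+n)$ for a suitable function $g$, which answers the question in the introduction.

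### 4.3 Optimization

The factor $(\log n)^k$ arises because each overlap chooses its own cut. We can instead let a batch of $q$ overlaps share one cut. Selecting this cut requires enumerating the unstable positions within one batch, but the enumeration needs no further copies of $M$. Appendix B proves the resulting trade-off.

**Theorem 2.** *If $f:\{0,1\}^n\to\{0,1\}$ has a circuit of size $s$, then for every integer $1\le q\le k$ it has a $k$-bit hazard-free circuit of size*
$$2^{O(k)}(\log n)^{\lceil k/q\rceil+2}\,(s+n^{2q}).$$

Let $n\ge4$ and $q=\lceil k/\log n\rceil$. Then $n^{2q}\le4^kn^2$ and $\lceil k/q\rceil\le L$, so the size is $2^{O(k)}n^{O(\log\log n)}s$. This is $2^{O(k)}s$ when $k\ge\log n\log\log n$.

## 5 Evaluation of the Bounds

### 5.1 Comparison

Table 2 lists the overhead, measured relative to $s+n$. The third row uses Theorem 2 with $q=\lceil\sqrt{\log\log n}\rceil$.

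| Unstable bits | Construction of [10] | This work |
|---|---|---|
| Constant $k$ | $n^{\Theta(k)}$ | $O_k(\log^{k+2}n)$ |
| $k=\Theta(\log n/\log\log n)$ | $n^{\Theta(\log n/\log\log n)}$ | $n^{O(1)}$ |
| $k=\Theta(\log n)$ | $n^{\Theta(\log n)}$ | $n^{O(\sqrt{\log\log n})}$ |
| $\log n\log\log n\le k\le n^{1/4}$ | $2^{\Theta(k\log n)}$ | $2^{O(k)}$ |

*Table 2: Overhead of general constructions.*

### 5.2 Limits

Two standard obstructions restrict further progress. We recall them without claiming them as new.

**Unconditional limit.** The hazard-free complexity of a monotone function equals its monotone complexity [10]. Together with Tardos's function [18], this gives functions on $k$ inputs that have polynomial-size circuits but need hazard-free circuits of size $2^{k^{\Omega(1)}}$. Adding dummy inputs extends the bound to all $n\ge k$. Thus no general construction can be polynomial in $k$.

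**Conditional limit.** Let $n\ge9k^3$. Encode a 3-CNF $\varphi$ on $k$ variables by $8k^3$ bits, and let $f(\varphi,z)=1$ iff the assignment $z$ satisfies $\varphi$. Any remaining inputs are ignored and will be set to 0. This function has circuits of size $O(k^3)$.

By Definition 1 and Fact 1, a $k$-bit hazard-free circuit outputs 0 on $(\varphi,\mathsf u^k)$ exactly when $\varphi$ is unsatisfiable. A Boolean circuit can simulate ternary evaluation with constant overhead. Now assume that 3-SAT on $k$ variables needs circuits of size $2^{\Omega(k)}$ for all large $k$, a non-uniform form of the Exponential Time Hypothesis [12]. Then $k$-bit hazard-free circuits for $f$ need size $2^{\Omega(k)}$ as well.

### 5.3 Take-Away Messages

- The exponent of $n$ does not have to grow with $k$. This holds unconditionally and for every function.
- Polynomial overhead is possible for $k=O(\log n/\log\log n)$. Under the hypothesis above, it is impossible for $k=\omega(\log n)$. We do not settle the range in between.
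- Under the same hypothesis, the last row of Table 2 is optimal up to the constant in the exponent.

## 6 Related Work

The closest work is that of Ikenmeyer et al. [10], which established both the connection to monotone complexity and the general $k$-bit construction that we improve. Jukna [13] studied the structure of hazards and the worst-case size of fully hazard-free circuits. Bund, Lenzen and Medina [3, 4] obtained small circuits for sorting and for transducers by exploiting the structure of these tasks. Friedrichs, Függer and Lenzen [8] obtained a general and efficient solution in a stronger model with masking registers. Our circuits use ordinary gates only.

Several of our tools are classical. Building a circuit from separators of pairs of sets is the viewpoint of Karchmer and Wigderson [14] and, for circuits with sharing, of Razborov [17]. Ikenmeyer, Komarath and Saurabh [11] developed this viewpoint for hazard-free formulas. Replacing the literals of a negation-free circuit by substitutes that are valid on restricted inputs goes back to Berkowitz's pseudo-complements for slice functions [2]. Our initial partitions are a form of perfect hashing, as used in [1, 7], and Appendix B uses universal sets [16]. The new ingredients are the parity proxies of Eq. (1) and their recursive guards, which handle overlaps without recording the unstable positions.

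Large-spread ensembles were introduced in [6] and extended to boosting in [5]. We take from [6] the term *large-spread*, and our construction resembles that work in making local changes disjoint, composing them, and removing overlaps iteratively. We do not use its theorems. Training in [6] moves thresholds and may change the classifier, whereas our cuts preserve the function exactly.

## 7 Conclusion

We showed that any single-output Boolean circuit can be protected against $k$ unstable inputs with fixed-parameter overhead, which is polylogarithmic for constant $k$. Two questions remain. The first is whether overhead $2^{O(k)}\mathrm{poly}(n)$ is possible for every $k$. The second concerns circuits with many outputs. Our guards depend on the function, so we treat each output separately, and it would be useful to share this work.

## A Proof of Theorem 1

Fix a configuration $c=(P,\sigma,\tau)$. For $\alpha\in A_c$ we define a resolution $\hat\alpha$, called its *repair*, block by block. If $\sigma(X)=\mathsf u$ and $\tau(X)$ is stable, we set the unique unstable bit in $X$ so that the parity of $X$ becomes $\tau(X)$. If $X$ is an overlap, we set that bit to 0. For $\beta\in B_c$ we define $\hat\beta$ in the same way, exchanging $\sigma$ and $\tau$. By the definitions of $\mathcal A$ and $\mathcal B$, we have $f(\hat\alpha)=1$ and $f(\hat\beta)=0$.

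**Lemma 1.** *Let $A\subseteq A_c$ and $B\subseteq B_c$. Suppose that guards for $(A,B)$ are given at all positions in the overlaps of $c$. Then $M(p)$ separates $(A,B)$. It can be built with $O(s+n)$ additional gates and $O(d+\log n)$ additional depth.*

*Proof.* We first show that, for all $\alpha\in A$, $\beta\in B$, positions $i$ and $v\in\{0,1\}$,
$$\hat\alpha_i=v\ \Rightarrow\ p_{i,v}(\alpha)=1,\qquad\qquad\hat\beta_i\ne v\ \Rightarrow\ p_{i,v}(\beta)=0.\tag{2}$$
Let $X$ be the block of $i$. We follow the cases of Eq. (1).

- *Both signatures are stable on $X$.* Then $\hat\alpha_i=\alpha_i$ and $\hat\beta_i=\beta_i$, so the literal satisfies (2).

- *$\sigma(X)=\mathsf u$ and $\tau(X)=\pi$ is stable.* Suppose $\hat\alpha_i=v$. If $\alpha_i$ is stable, the literal is 1. Otherwise $\alpha$ is stable on $X\setminus\{i\}$, and the definition of the repair gives $r_i(\alpha)=\pi\oplus v$. In both cases the disjunction is 1. Now suppose $\hat\beta_i\ne v$. Since $\beta$ is stable on $X$ with parity $\pi$, the literal is 0 and $r_i(\beta)=\pi\oplus\beta_i\ne\pi\oplus v$. The disjunction is 0.

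- *$\sigma(X)=\pi$ is stable and $\tau(X)=\mathsf u$.* Suppose $\hat\alpha_i=v$. Since $\alpha$ is stable on $X$ with parity $\pi$, both conjuncts are 1. Now suppose $\hat\beta_i\ne v$. If $\beta_i$ is stable, the literal is 0. Otherwise $\beta$ is stable on $X\setminus\{i\}$ and $r_i(\beta)=\pi\oplus\hat\beta_i\ne\pi\oplus v$. In both cases the conjunction is 0.

- *$X$ is an overlap and $v=0$.* If $\hat\alpha_i=0$, then either $\alpha_i=0$, or $\alpha_i=\mathsf u$ and $D_i(\alpha)=1$. If $\hat\beta_i=1$, then $\beta_i=1$, because the repair only writes zeros in overlaps. Hence both $\neg z_i$ and $D_i$ are 0 on $\beta$.

- *$X$ is an overlap and $v=1$.* If $\hat\alpha_i=1$, then $\alpha_i=1$, so both $z_i$ and $E_i$ are 1 on $\alpha$. If $\hat\beta_i=0$, then either $\beta_i=0$, or $\beta_i=\mathsf u$ and $E_i(\beta)=0$.

In the order $0<\mathsf u<1$, property (2) says that $p_{i,v}(\alpha)\ge\ell_{i,v}(\hat\alpha)$ and $p_{i,v}(\beta)\le\ell_{i,v}(\hat\beta)$ for all $i,v$. The circuit $M$ consists of minima and maxima, so it is monotone in this order. Therefore
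$$M(p(\alpha))\ge f(\hat\alpha)=1,\qquad M(p(\beta))\le f(\hat\beta)=0.$$

It remains to compute the gates $r_i$. Place a balanced binary tree over each nonempty block, and compute bottom-up the parity of the leaves below each node. Then compute top-down the parity of the leaves *not* below each node. This value is 0 at the root. At any other node, it is the XOR of the parent's value and the parity below the sibling. At leaf $i$ we obtain $r_i$ from a subcircuit that reads only $X\setminus\{i\}$. Over all blocks, this takes $O(n)$ gates and depth $O(\log n)$. ∎

**Lemma 2.** *For every configuration $c$, the gate $\mathrm{Build}(c)$ separates $(A_c,B_c)$.*

*Proof.* We use induction on the number of overlaps. By Lemma 1, it suffices to show that Step 2 produces guards for $(A_c,B_c)$. If $c$ is large-spread, there is nothing to show.

Let $X$ be an overlap. For $\alpha\in A_c$ and $\beta\in B_c$, write $a(\alpha)$ and $b(\beta)$ for their unique unstable positions in $X$. Fix $j$ and $e$, and let $X',X''$ be as in Section 4.2.2.

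If $\mathrm{bit}_j(a(\alpha))=e$, then $\alpha$ is unstable on $X'$ and has some stable parity $\pi$ on $X''$. Thus $\alpha\in A_{c[X,j,e,\pi,\pi']}$, and this set does not depend on $\pi'$. Likewise, if $\mathrm{bit}_j(b(\beta))\ne e$, then $\beta\in B_{c[X,j,e,\pi,\pi']}$ for some $\pi'$, and this set does not depend on $\pi$. By the induction hypothesis and Fact 2, $G_{X,j,e}$ separates
$$\big(\{\alpha\in A_c:\mathrm{bit}_j(a(\alpha))=e\},\ \{\beta\in B_c:\mathrm{bit}_j(b(\beta))\ne e\}\big).$$

Now fix $i\in X$. If $a(\alpha)=i$, every conjunct of $D_i$ is 1 on $\alpha$. If $b(\beta)\ne i$, then $b(\beta)$ and $i$ differ in some digit, and the corresponding conjunct is 0 on $\beta$.

Similarly, if $a(\alpha)\ne i$, a digit in which they differ gives a disjunct of $E_i$ that is 1 on $\alpha$. If $b(\beta)=i$, every disjunct of $E_i$ is 0 on $\beta$. Hence $D_i$ and $E_i$ are guards. ∎

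**Lemma 3.** *Every partition $P$ with $m$ blocks has a family $\mathcal R(P)$ of at most $2^{m+k}(e^kk\ln n+1)$ refinements, each with at most $m+k-1$ blocks, such that every input with at most $k$ unstable bits is spread by one of them.*

*Proof.* Fix nonnegative integers $(k_X)_{X\in P}$ with sum at most $k$. There are $\binom{m+k}{k}\le2^{m+k}$ such vectors. Divide each block $X$ into $\max(k_X,1)$ parts, assigning its positions uniformly and independently. The refinement has at most $m+k-1$ blocks.

Let $U$ be a set of positions with $|U\cap X|=k_X$ for all $X$. Its elements fall into distinct parts with probability
$$\prod_{X:\,k_X>0}\frac{k_X!}{k_X^{k_X}}\ge e^{-k}.$$
Take $\lfloor e^kk\ln n\rfloor+1$ independent refinements. The probability that all of them fail for $U$ is less than $n^{-k}$. There are at most $n^k$ such sets $U$, so some choice of refinements works for all of them. Let $\mathcal R(P)$ be the union of these choices over all vectors. ∎

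*Proof of Theorem 1.* We first check correctness. Let $\alpha\in\mathcal A$. Some $P\in\mathcal R(P_0)$ spreads $\alpha$, and so does every refinement $Q\in\mathcal R(P)$. For each such $Q$, let $\sigma$ be the signature of $\alpha$. By Lemma 2, $\mathrm{Build}(Q,\sigma,\tau)$ is 1 on $\alpha$ for every $\tau$. Hence $H(\alpha)=1$.

Let $\beta\in\mathcal B$. For every $P\in\mathcal R(P_0)$, some $Q\in\mathcal R(P)$ spreads $\beta$. Let $\tau$ be the signature of $\beta$ on $Q$. By Lemma 2, $\mathrm{Build}(Q,\sigma,\tau)$ is 0 on $\beta$ for every $\sigma$. Hence $H(\beta)=0$.

We next count gates. There are $2^{O(k)}\log^2n$ pairs $(P,Q)$, and each $Q$ has fewer than $2k$ blocks. Compile therefore uses $2^{O(k)}\log^2n$ configurations, which we call *roots*. Each root has at most $k$ overlaps.

A configuration reached from a given root is determined by stating, for each overlap of the root, either that it is uncut or which of the $8L$ tuples $(j,e,\pi,\pi')$ was applied to it. The order of the cuts is irrelevant. Each root thus leads to at most $(1+8L)^k$ configurations.

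Within one configuration, Step 1 adds $O(kL)$ gates. In Step 2, we share the partial conjunctions and disjunctions among positions with a common binary prefix. There are fewer than $2^{L+1}\le4n$ prefixes, so this adds $O(n)$ gates per overlap. Step 3 adds $O(s+n)$ gates by Lemma 1. The total size is
$$2^{O(k)}\log^2n\cdot(1+8L)^k\cdot O(s+kn)=2^{O(k)}(\log n)^{k+2}(s+n).$$

The recursion has at most $k+1$ levels, each adding depth $O(d+\log n)$. Balanced trees implement the gates of Compile in depth $O(k+\log L)$. This gives the depth bound.

Finally, for $k=1$ the partition $P_0$ already spreads every relevant input. We can take $\mathcal R(P_0)=\{P_0\}$, which leaves nine roots and size $O((s+n)\log n)$. ∎

## B Proof of Theorem 2

**Lemma 4.** *There is a family $\mathcal S$ of $2^{O(q)}\log n$ sets of positions, including the empty set, with the following property. For all disjoint sets $I,J$ of at most $q$ positions each, some $S\in\mathcal S$ contains $I$ and is disjoint from $J$.*

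*Proof.* A uniformly random set works for a given pair with probability at least $4^{-q}$, and there are at most $(n+1)^{2q}$ pairs. By the union bound, $\lfloor2q4^q\ln(n+1)\rfloor+1$ independent sets work for all pairs with positive probability. Add the empty set. ∎

**Lemma 5.** *For every root $c=(Q,\sigma,\tau)$, the pair $(A_c,B_c)$ has a separator of size $2^{O(k)}(\log n)^{\lceil k/q\rceil}(s+n^{2q})$.*

*Proof.* Divide the overlaps of $c$ into $h\le\lceil k/q\rceil$ batches of at most $q$ blocks. For $\vec S\in\mathcal S^h$, obtain the partition $Q[\vec S]$ by cutting each block $X$ of batch $t$ into $X\cap S_t$ and $X\setminus S_t$. This partition has at most $3k$ blocks, and it spreads every input of $A_c\cup B_c$.

A *state* $w=(\vec S,\sigma',\tau')$ consists of such a vector and two signatures on $Q[\vec S]$. Its overlaps are those of the configuration $(Q[\vec S],\sigma',\tau')$. Let $A_w\subseteq A_c$ and $B_w\subseteq B_c$ consist of the inputs with signatures $\sigma'$ and $\tau'$, respectively. Since $qh\le2k$, the number of states is at most
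$$|\mathcal S|^h\,9^{3k}\le 2^{O(k)}(\log n)^{\lceil k/q\rceil}.$$

We build one separator of $(A_w,B_w)$ for every state, by induction on the number of overlaps. If either set is empty, a constant suffices. Otherwise, by Lemma 1, we only need guards for $(A_w,B_w)$.

Let $Y$ be an overlap of $w$. The inputs in both nonempty sets $A_w$ and $B_w$ are unstable on $Y$, so $Y$ lies in an overlap $X$ of the root. Let $t$ be the batch of $X$. Every $\alpha\in A_w$ has exactly one unstable position in each block $Z$ of this batch. Classify $A_w$ by the tuple $a=(a_Z)_Z$ of these positions, and call the nonempty classes $A_w^a$. Define the classes $B_w^b$ in the same way. There are at most $n^q$ classes on each side.

Consider two classes with $a_X\ne b_X$. The sets
$$I=\{a_Z:a_Z\ne b_Z\},\qquad J=\{b_Z:a_Z\ne b_Z\}$$
are disjoint, because distinct blocks are disjoint. Take $S\in\mathcal S$ containing $I$ and disjoint from $J$, and obtain $\vec S'$ from $\vec S$ by replacing $S_t$ with $S$.

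For any $\alpha\in A_w^a$ and $\beta\in B_w^b$, their signatures on $Q[\vec S']$ define a state $w'$. We claim that $w'$ has fewer overlaps than $w$.

- Outside batch $t$, nothing changes.
- A block $Z$ of batch $t$ with $a_Z=b_Z$ contributes exactly one overlap to each of $w$ and $w'$.
- A block $Z$ of batch $t$ with $a_Z\ne b_Z$ contributes no overlap to $w'$. One such block is $X$, which contributes the overlap $Y$ to $w$.

The separators of all these states $w'$ are therefore available by induction. Apply Fact 2 to the at most $3^{3k}$ signatures on $Q[\vec S']$ that occur on each side. With $2^{O(k)}$ new gates, we obtain a separator $G_{a,b}$ of $(A_w^a,B_w^b)$.

By Fact 2 again, the gates
$$D_i=\bigvee_{a:\,a_X=i}\ \bigwedge_{b:\,b_X\ne i}G_{a,b},\qquad E_i=\bigvee_{a:\,a_X\ne i}\ \bigwedge_{b:\,b_X=i}G_{a,b}$$
are guards at every $i\in Y$. Here an empty disjunction is 0 and an empty conjunction is 1.

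For fixed $Y$, each $G_{a,b}$ occurs in one gate $D_i$ and one gate $E_i$. There are at most $k$ overlaps $Y$, so all the guards of $w$ cost $2^{O(k)}n^{2q}$ gates. Lemma 1 adds $O(s+n)$ gates. Multiplying by the number of states gives the size bound.

Finally, $Q[\varnothing,\dots,\varnothing]$ is just $Q$ with some empty blocks added. One state with this vector therefore has $A_w=A_c$ and $B_w=B_c$, and its separator is the required one. ∎

*Proof of Theorem 2.* In Compile, replace $\mathrm{Build}(c)$ by the separator of Lemma 5 for each of the $2^{O(k)}\log^2n$ roots $c$. The correctness argument for Theorem 1 only uses the fact that this gate separates $(A_c,B_c)$, so it still applies. The total size is $2^{O(k)}(\log n)^{\lceil k/q\rceil+2}(s+n^{2q})$. ∎
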